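\documentclass[11pt]{article}
\usepackage{amssymb, amsmath}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\begin{center}
\textbf{\LARGE{Sequences of Metrics Among \\ Differences of Divergence Measures}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The \textit{triangular discrimination} $\Delta$, the \textit{Jensen-Shannon divergence} $I$ and the \textit{Hellinger discrimination} $h$ are squares of Hilbert space distances. They satisfy $\frac14\Delta\leqslant I\leqslant h$, the beginning of a chain of eight measures whose differences were compared by Taneja. We ask whether these differences are themselves powers of distances. We prove that $I-\frac14\Delta$, $h-I$ and $h-\frac14\Delta$ are fourth powers of metrics that embed isometrically in $L^4$, and that the second difference $2h-3I+\frac14\Delta$ is the sixth power of a metric that embeds isometrically in $L^6$. This continues to all orders. For every $m$ we give a chain of four measures, each the $2m$-th power of an $L^{2m}$ distance, whose differences are $(2m+2)$-th powers of $L^{2m+2}$ distances. All remainders of Tops{\o}e's series for $I$ are covered, and the exponents are optimal. Among the linear combinations of the eight measures that have a convex generator and no quadratic term, we also determine those that have a metric power and those whose fourth root is a metric.
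\end{abstract}

\section{Introduction}

For $n\geqslant2$, write
\[
\Gamma_n=\Big\{P=(p_1,\dots,p_n)\ \Big|\ p_i>0,\ \sum_{i=1}^n p_i=1\Big\}.
\]
We start from eight symmetric measures of divergence between $P,Q\in\Gamma_n$. For our purpose they fall into two groups.

\smallskip
\noindent\textbf{$\bullet$ Bounded Measures}
\begin{align*}
\Delta(P\|Q)&=\sum_{i=1}^n\frac{(p_i-q_i)^2}{p_i+q_i},\qquad
h(P\|Q)=\frac12\sum_{i=1}^n(\sqrt{p_i}-\sqrt{q_i})^2,\\
I(P\|Q)&=\frac12\sum_{i=1}^n\Big[p_i\ln\frac{2p_i}{p_i+q_i}+q_i\ln\frac{2q_i}{p_i+q_i}\Big].
\end{align*}

\noindent\textbf{$\bullet$ Unbounded Measures}
\begin{align*}
J(P\|Q)&=\sum_{i=1}^n(p_i-q_i)\ln\frac{p_i}{q_i},&
T(P\|Q)&=\sum_{i=1}^n\frac{p_i+q_i}{2}\ln\frac{p_i+q_i}{2\sqrt{p_iq_i}},\\
K_0(P\|Q)&=\sum_{i=1}^n\frac{(p_i-q_i)^2}{\sqrt{p_iq_i}},&
\Psi(P\|Q)&=\sum_{i=1}^n\frac{(p_i-q_i)^2(p_i+q_i)}{p_iq_i},\\
F(P\|Q)&=\frac12\sum_{i=1}^n\frac{(p_i^2-q_i^2)^2}{(p_iq_i)^{3/2}}.
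\end{align*}

Taneja \cite{tan10} considers the chain
\begin{equation}\label{chain}
\tfrac14\Delta\leqslant I\leqslant h\leqslant\tfrac18J\leqslant T\leqslant\tfrac18K_0\leqslant\tfrac1{16}\Psi\leqslant\tfrac1{16}F
\end{equation}
and treats its 28 differences, such as $D_{I\Delta}=I-\frac14\Delta$ and $D_{hI}=h-I$, as new divergence measures. He orders them, and then takes differences once more; see also \cite{tan05,tan11}. The three bounded measures give
\begin{equation}\label{chain2}
D_{I\Delta}\leqslant\tfrac23D_{h\Delta}\leqslant2D_{hI},
\end{equation}
and each difference in (\ref{chain2}) is a multiple of
\[
S=2D_{hI}-D_{I\Delta}=2h-3I+\tfrac14\Delta .
\]

The measures $\Delta$, $I$ and $h$ are squared distances. Our question is whether anything of this geometry survives subtraction: \textit{are the gaps in these inequalities again powers of distances, and in which spaces?}

\subsection{Divergence Measures and Metrics}

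That $\sqrt I$ is a metric is due to Endres and Schindelin \cite{es} and to \"Osterreicher and Vajda \cite{ov}. Fuglede and Tops{\o}e \cite{ft} embedded it in Hilbert space, and Okamura \cite{oka} showed that no larger power of $I$ is a metric. Families of Hilbertian divergences, which include $\Delta$ and $h$, are given in \cite{fug,hb,bh}. Kafka, \"Osterreicher and Vincze \cite{kov} found a general sufficient condition for a power of a divergence to be a metric; see also \cite{vaj,dep}. Their condition provides no embedding.

The differences in (\ref{chain2}) vanish to the fourth order at $P=Q$. As we shall see, for $n\geqslant6$ none of their powers is a Hilbert space distance, so they lie outside the theory of \cite{ft,fug,hb}. To our knowledge their metric properties have not been studied.

\subsection{Remainder Measures}

For $\nu\geqslant1$ put
\[
\Delta_\nu(P\|Q)=\sum_{i=1}^n\frac{(p_i-q_i)^{2\nu}}{(p_i+q_i)^{2\nu-1}},\qquad
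a_\nu=\frac1{4\nu(2\nu-1)},\qquad w_\nu=\frac{2\nu}{4^\nu}\binom{2\nu}{\nu}.
\]
The $\Delta_\nu$ are \textit{Puri-Vincze divergences}, and $\Delta_\nu^{1/(2\nu)}$ is known to be a metric \cite{kov}. With $w_0=0$ and $e_\nu=w_\nu-w_{\nu-1}$ we have
\begin{equation}\label{rec}
w_\nu=(2\nu-1)e_\nu=2\nu\,e_{\nu+1},\qquad\nu\geqslant1 .
\end{equation}
Tops{\o}e's series \cite{top} and the binomial series read
\[
I=\sum_{\nu\geqslant1}a_\nu\Delta_\nu,\qquad h=\sum_{\nu\geqslant1}a_\nu w_\nu\Delta_\nu .
\]
For $m\geqslant1$ define
\begin{equation}\label{def}
\begin{gathered}
I_m=\sum_{\nu\geqslant m}\frac{a_\nu}{a_m}\Delta_\nu,\qquad
h_m=\sum_{\nu\geqslant m}\frac{a_\nu w_\nu}{a_mw_m}\Delta_\nu,\\
G_m=\sum_{\nu\geqslant m}\frac{a_\nu(w_\nu-w_{m-1})}{a_me_m}\Delta_\nu .
\end{gathered}
\end{equation}
Thus $I_m$ and $h_m$ are the remainders of the two series, scaled to begin with $\Delta_m$, and for $m\geqslant2$ the measure $G_m$ is the scaled difference $h_{m-1}-I_{m-1}$. Each is a finite linear combination of $h,I,\Delta_1,\dots,\Delta_{m-1}$. The first cases are
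\begin{equation}\label{first}
\begin{gathered}
I_1=4I,\qquad h_1=G_1=4h,\\
I_2=24D_{I\Delta},\qquad h_2=16D_{h\Delta},\qquad G_2=48D_{hI},\qquad G_3=80S .
\end{gathered}
\end{equation}

Let $1\leqslant r<\infty$. We call a kernel $N$ on a set an \textit{$L^r$-power} if there is a map $x\mapsto Z_x$ from that set into some real $L^r$ space with
\[
N(x,y)=\|Z_x-Z_y\|_r^r .
\]
The main result, Theorem \ref{main}, says that $\Delta_m\leqslant I_m\leqslant h_m\leqslant G_m$ is a chain of $L^{2m}$-powers whose differences are $L^{2m+2}$-powers. Theorem \ref{opt} shows that the exponents are optimal. Section 4 finds the exact range in which combinations of $I_m$ and $G_m$ with a convex generator keep the triangle inequality, and applies this to (\ref{chain}).

\smallskip
Every measure in this paper has the Csisz\'ar form
\begin{equation}\label{cf}
D(P\|Q)=\sum_{i=1}^nk(p_i,q_i),\qquad k(p,q)=qf(p/q),
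\end{equation}
where the \textit{generator} $f$ is smooth on $(0,\infty)$, $f(x)=xf(1/x)$ and $f(1)=f'(1)=0$. A real symmetric kernel $N$ is \textit{negative definite} if $\sum c_ic_jN(x_i,x_j)\leqslant0$ whenever $\sum c_i=0$; it need not vanish on the diagonal. Two lemmas collect the known tools that we need.

\begin{lemma}\label{tools}
Let $\beta>0$ and $0<\gamma\leqslant1$.

(a) On $(0,\infty)$, the kernel $(x+y)^{-\beta}$ is positive definite and $(x+y)^\gamma$ is negative definite. Products of positive definite kernels are positive definite. If $N\geqslant0$ is negative definite, then $N^\gamma$ is negative definite and $e^{-N}$ is positive definite.

(b) If $N$ is negative definite and vanishes on the diagonal, then $N^m$ is an $L^{2m}$-power for every $m\geqslant1$. For $1\leqslant r\leqslant2$, every $L^r$-power is negative definite.

(c) The $L^r$-powers form a convex cone. A kernel is an $L^r$-power if its restriction to each finite set is a limit of $L^r$-powers.
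\end{lemma}

For (a) and (b) see \cite[Chapter 3]{bcr}. The first statement in (b) is Schoenberg's embedding in Hilbert space, followed by the isometric embedding of Hilbert space in $L^{2m}$ by Gaussian variables. Part (c) holds because $\ell^r$-sums and ultraproducts of $L^r$ spaces are $L^r$ spaces \cite{dk}.

\begin{lemma}\label{scalar}
Let $D$ be as in (\ref{cf}), and let $n\geqslant2$, $\alpha>0$ and $r\geqslant1$.

(a) $D$ is an $L^r$-power on $\Gamma_n$ if and only if $k$ is an $L^r$-power on $(0,\infty)$.

(b) If $D\geqslant0$ and $D^\alpha$ is a metric on $\Gamma_n$, then $k^\alpha$ satisfies the triangle inequality and the sequence $f(2^{-j})$, $j\geqslant1$, is bounded.

(c) If $f$ is convex and $f(x)/(x^{1/r}-1)^r$ is positive and nonincreasing for $x>1$, then $D^{1/r}$ is a metric on $\Gamma_n$.
\end{lemma}

Parts (b) and (c) go back to \cite{kov}. We include the short proof.

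\begin{proof}
Let $P_\varepsilon(p)\in\Gamma_n$ have first coordinate $\varepsilon p$ and all other coordinates equal. Then
\[
D(P_\varepsilon(p)\|P_\varepsilon(q))=\varepsilon k(p,q)+k(1-\varepsilon p,1-\varepsilon q)=\varepsilon k(p,q)+O(\varepsilon^2).
\]
With Lemma \ref{tools}(c) this gives one direction of (a). The other follows by summing over the coordinates. In (b), the same limit gives $k\geqslant0$ and the triangle inequality. Hence
\[
f(2^{-j})^\alpha\leqslant\sum_{l\geqslant0}k(2^{-l-1},2^{-l})^\alpha=f(1/2)^\alpha\sum_{l\geqslant0}2^{-l\alpha}<\infty .
\]

For (c), by Minkowski's inequality it is enough to prove
\[
k(p,q)^{1/r}\leqslant k(p,s)^{1/r}+k(s,q)^{1/r}.
\]
By convexity, $k$ grows when one argument moves away from the other, so we may assume $p<s<q$. Now $k(p,q)^{1/r}$ is the product of $q^{1/r}-p^{1/r}$, which is additive along $p<s<q$, and a nonincreasing function of $q/p$. The inequality follows.
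\end{proof}

\section{Convexity of the Remainder Measures}

For $x=p/q$ we use the variables
\[
u=\tfrac12\ln x,\qquad c=\cosh u=\frac{p+q}{2\sqrt{pq}},\qquad v=\tanh u=\frac{p-q}{p+q}.
\]
The kernel (\ref{cf}) is $k(p,q)=\sqrt{pq}\,\phi(u)$, where $\phi(u)=e^{-u}f(e^{2u})$ is even. Put
\begin{equation}\label{prof}
R(u)=4x^{3/2}f''(x)=\phi''(u)-\phi(u).
\end{equation}
Then $f$ is convex exactly when $R\geqslant0$. Since $\phi(0)=\phi'(0)=0$,
\begin{equation}\label{green}
\phi(u)=\int_0^u\sinh(u-s)R(s)\,ds .
\end{equation}
We now compute $R$ for each of our measures. The series (\ref{def}) give power series in $v$, $|v|<1$, which may be differentiated term by term.

\medskip
\noindent\textbf{(i) For $\Delta_\nu(P\|Q)$:} For any smooth function $A$,
\[
\Big(\frac{d^2}{du^2}-1\Big)\big(cA(v)\big)=c^{-3}A''(v).
\]
Here $\phi=2cv^{2\nu}$, and therefore
\[
a_\nu R_{\Delta_\nu}=\frac{v^{2\nu-2}}{c^3}\geqslant0 .
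\]

\noindent\textbf{(ii) For $I_m(P\|Q)$:} Summing a geometric series and using $1-v^2=c^{-2}$, we get
\begin{equation}\label{RI}
a_mR_{I_m}=\frac{v^{2m-2}}{c}\geqslant0 .
\end{equation}

\noindent\textbf{(iii) For $G_m(P\|Q)$:} With $z=v^2$,
\begin{align*}
a_me_mR_{G_m}&=(1-z)^{3/2}\sum_{\nu\geqslant m}(w_\nu-w_{m-1})z^{\nu-1}\\
&=(1-z)^{1/2}\sum_{\nu\geqslant m}e_\nu z^{\nu-1}\geqslant0 .
\end{align*}
Let $m\geqslant2$. The derivative of the last expression with respect to $z$ is
\[
c\sum_{\nu\geqslant m}\Big[(\nu-1)e_\nu z^{\nu-2}-(\nu-\tfrac12)e_\nu z^{\nu-1}\Big]=c\,(m-1)e_mz^{m-2},
\]
because the sum telescopes by (\ref{rec}). Since $dz/du=2v/c^2$, we obtain
\begin{equation}\label{RG}
R_{G_m}(0)=0,\qquad a_mR_{G_m}'(u)=(2m-2)\frac{v^{2m-3}}{c},\qquad m\geqslant2 .
\end{equation}

\noindent\textbf{(iv) For $h_m(P\|Q)$:} Comparing coefficients with the help of (\ref{rec}) gives
\begin{equation}\label{hm}
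h_m=\frac{2m-2}{2m-1}I_m+\frac1{2m-1}G_m ,
\end{equation}
so $R_{h_m}\geqslant0$ as well.

\subsection{Integral Representations}

The logarithms in $I_m$ and $G_m$ can be removed by differentiating along a translation. For $I_m$ we translate $p$ and $q$. Such translations were used by Virosztek \cite{vir}, Sra \cite{sra} and Zhang \cite{zha} to show that square roots of Jensen divergences are metrics. For $G_m$ we translate $\sqrt p$ and $\sqrt q$ instead, which leaves the kernel of $h$ unchanged, and we differentiate three times.

For $x,y>0$ let
\[
U_m(x,y)=\Big(\frac{x-y}{x+y}\Big)^{2m}(x+y),\qquad
V_m(x,y)=\Big(\frac{x^2-y^2}{x^2+y^2}\Big)^{2m}\frac{(x^2+y^2)^2}{(x+y)^3}.
\]

\begin{lemma}\label{repr}
For all $p,q>0$,
\begin{align}
\label{repI}
k_{I_m}(p,q)&=\frac1{2a_m}\int_0^\infty U_m\Big(\frac1{p+t},\frac1{q+t}\Big)\,t\,dt,&m&\geqslant1,\\
\label{repG}
k_{G_m}(p,q)&=\frac{2m-2}{a_m}\int_0^\infty V_m\Big(\frac1{\sqrt p+t},\frac1{\sqrt q+t}\Big)\,t^2\,dt,&m&\geqslant2 .
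\end{align}
\end{lemma}

\begin{proof}
\textbf{(i) For $I_m$:} Put $X=p+t$, $Y=q+t$ and $\chi(t)=k_{I_m}(X,Y)=Yf(X/Y)$. Then
\[
\chi'=f(X/Y)-\frac{X-Y}{Y}f'(X/Y),\qquad \chi''=\frac{(X-Y)^2}{Y^3}f''(X/Y).
\]
By (\ref{prof}) and (\ref{RI}),
\[
a_m\chi''=\frac{(X-Y)^2}{4(XY)^{3/2}}\Big(\frac{X-Y}{X+Y}\Big)^{2m-2}\frac{2\sqrt{XY}}{X+Y}
=\frac12U_m\Big(\frac1X,\frac1Y\Big).
\]
As $t\to\infty$ we have $\chi=O(t^{-1})$ and $\chi'=O(t^{-2})$. Hence $\chi(0)=\int_0^\infty t\chi''(t)\,dt$, which is (\ref{repI}).

\smallskip
\noindent\textbf{(ii) For $G_m$:} Put $X=\sqrt p+t$, $Y=\sqrt q+t$ and $\delta=X-Y$, and let
\[
\chi(t)=k_{G_m}(X^2,Y^2)=XY\phi(u),\qquad u=\ln\frac XY .
\]
Here $\delta$ is constant and
\[
\frac{du}{dt}=-\frac{\delta}{XY},\qquad\frac{\delta(X+Y)}{XY}=2\sinh u,\qquad\frac{\delta^2}{XY}=2(\cosh u-1).
\]
It follows that
\begin{align*}
\chi'&=(X+Y)\phi-\delta\phi',\\
\chi''&=2\phi-2\phi'\sinh u+2(\cosh u-1)\phi'',\\
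\chi'''&=2(\cosh u-1)(\phi'''-\phi')\frac{du}{dt}=-\frac{\delta^3}{(XY)^2}R_{G_m}'(u).
\end{align*}
(The cancellation in the last line is an instance of Bol's identity \cite{bol} for M\"obius changes of variable.) By (\ref{RG}),
\begin{align*}
-a_m\chi'''&=(2m-2)\frac{(X-Y)^3}{(XY)^2}\Big(\frac{X^2-Y^2}{X^2+Y^2}\Big)^{2m-3}\frac{2XY}{X^2+Y^2}\\
&=2(2m-2)\Big(\frac{X^2-Y^2}{X^2+Y^2}\Big)^{2m}\frac{(X^2+Y^2)^2}{XY(X+Y)^3}\\
&=2(2m-2)V_m\Big(\frac1X,\frac1Y\Big).
\end{align*}
Since $m\geqslant2$, the function $\phi$ vanishes to order at least four at $0$. Also $u=O(1/t)$ as $t\to\infty$. So $\chi=O(t^{-2})$, $\chi'=O(t^{-3})$ and $\chi''=O(t^{-4})$. Integration by parts gives $\chi(0)=-\frac12\int_0^\infty t^2\chi'''(t)\,dt$, which is (\ref{repG}).
\end{proof}

\section{Sequences of Metrics}

\begin{theorem}\label{main}
For every $m\geqslant1$ and $n\geqslant2$ we have, on $\Gamma_n$,
\begin{equation}\label{level}
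\Delta_m(P\|Q)\leqslant I_m(P\|Q)\leqslant h_m(P\|Q)\leqslant G_m(P\|Q).
\end{equation}
Each of these four measures is an $L^{2m}$-power, and each of their six nonnegative differences is an $L^{2m+2}$-power. In particular,
\[
\big(I-\tfrac14\Delta\big)^{1/4},\qquad(h-I)^{1/4},\qquad\big(h-\tfrac14\Delta\big)^{1/4}
\]
are metrics that embed isometrically in $L^4$, and $(2h-3I+\frac14\Delta)^{1/6}$ is a metric that embeds isometrically in $L^6$.
\end{theorem}

\begin{proof}
By Lemma \ref{scalar}(a) we may work with the kernels on $(0,\infty)$. Put $\gamma=1/m$. We treat the measures in turn.

\medskip
\noindent\textbf{(i) For $\Delta_m(P\|Q)$:} The kernel is $U_m$, and
\[
U_m(x,y)^\gamma=(x+y)^\gamma-\frac{4xy}{(x+y)^{2-\gamma}} .
\]
By Lemma \ref{tools}(a) this is a negative definite kernel minus a positive definite one, so it is negative definite. It vanishes on the diagonal. By Lemma \ref{tools}(b), $U_m$ is an $L^{2m}$-power.

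\medskip
\noindent\textbf{(ii) For $I_m(P\|Q)$:} By (i), $U_m(x,y)=\|Z_x-Z_y\|_{2m}^{2m}$ for Gaussian variables $Z_x$ on a probability space $\Omega$. The map $x\mapsto Z_x\in L^{2m}(\Omega)$ is continuous, since $U_m$ is. Assign to $p$ the function
\[
t\longmapsto Z_{1/(p+t)}-Z_{1/(1+t)},\qquad t>0 .
\]
By (\ref{repI}) with $q=1$, it defines an element of $L^{2m}((0,\infty)\times\Omega)$, where $(0,\infty)$ carries the measure $t\,dt/(2a_m)$. By (\ref{repI}) again, the $2m$-th power of the distance between the elements assigned to $p$ and $q$ is $k_{I_m}(p,q)$.

\medskip
\noindent\textbf{(iii) For $G_m(P\|Q)$:} The case $G_1=4h$ is clear, so let $m\geqslant2$. The positive kernel
\[
W(x,y)=\frac{x^2+y^2}{(x+y)^{3/2}}=(x+y)^{1/2}-\frac{2xy}{(x+y)^{3/2}}
\]
is negative definite by Lemma \ref{tools}(a). Since $2\gamma\leqslant1$, so is $W^{2\gamma}$. Now
\begin{align*}
V_m(x,y)^\gamma&=\Big(1-\frac{4x^2y^2}{(x^2+y^2)^2}\Big)W(x,y)^{2\gamma}\\
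&=W(x,y)^{2\gamma}-4x^2y^2\cdot(x^2+y^2)^{-(2-2\gamma)}\cdot(x+y)^{-3\gamma}.
\end{align*}
The subtracted term is a product of three positive definite kernels. Hence $V_m^\gamma$ is negative definite. It vanishes on the diagonal, so $V_m(x,y)=\|Z_x-Z_y\|_{2m}^{2m}$ for another continuous Gaussian family $Z_x$. We now argue as in (ii), using (\ref{repG}), the functions
\[
t\longmapsto Z_{1/(\sqrt p+t)}-Z_{1/(1+t)}
\]
and the measure $(2m-2)t^2dt/a_m$.

\medskip
\noindent\textbf{(iv) For $h_m(P\|Q)$:} Combine (ii), (iii), (\ref{hm}) and Lemma \ref{tools}(c).

\medskip
\noindent\textbf{(v) For the differences:} Let $\rho_m=a_{m+1}/a_m$. From (\ref{def}) and (\ref{rec}),
\begin{equation}\label{GI}
G_m-I_m=\sum_{\nu>m}\frac{a_\nu(w_\nu-w_m)}{a_me_m}\Delta_\nu=\frac{2m-1}{2m}\rho_mG_{m+1}.
\end{equation}
Using also (\ref{hm}), we find the three consecutive differences:
\[
I_m-\Delta_m=\rho_mI_{m+1},\quad h_m-I_m=\frac{\rho_m}{2m}G_{m+1},\quad G_m-h_m=\frac{m-1}{m}\rho_mG_{m+1}.
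\]
This proves (\ref{level}). It also shows that each of the six differences is a nonnegative combination of $I_{m+1}$ and $G_{m+1}$, and so an $L^{2m+2}$-power.

\smallskip
Finally, $\Delta_m(P\|Q)>0$ for $P\neq Q$, so the $2m$-th roots of the measures in (\ref{level}) are metrics. The particular cases follow from (\ref{first}).
\end{proof}

\begin{remark}
Part (ii) extends to other Jensen divergences. Suppose that $\Phi''(x)=\int2(x+t)^{-3}d\sigma(t)$ for $x>0$, where $\sigma$ is a positive measure on $[0,\infty)$. Then
\begin{multline*}
\frac{\Phi(p)+\Phi(q)}2-\sum_{\nu=0}^{m-1}\frac1{(2\nu)!}\Phi^{(2\nu)}\Big(\frac{p+q}2\Big)\Big(\frac{p-q}2\Big)^{2\nu}\\
=\frac12\int U_m\Big(\frac1{p+t},\frac1{q+t}\Big)d\sigma(t).
\end{multline*}
For $\Phi(x)=1/(x+t)$ this is the remainder of a geometric series. The general case follows from the integral form of Taylor's remainder and Tonelli's theorem. So the left side is an $L^{2m}$-power for every $m\geqslant1$. Taking $d\sigma$ proportional to $t^sdt$ covers $\Phi''(x)=x^{s-2}$ for $-1<s<2$. The case $m=1$, $0<s<2$ is the Hilbert space embedding of \cite{bh}.
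\end{remark}

\subsection{Optimality of the Exponents}

\begin{theorem}\label{opt}
Let $D$ be one of the four measures in (\ref{level}), and let $\alpha>0$.

(a) For $m\geqslant1$ and $n\geqslant2$, $D^\alpha$ is a metric on $\Gamma_n$ if and only if $\alpha\leqslant1/(2m)$.

(b) For $m\geqslant2$ and $n\geqslant6$, $D^\alpha$ is never a Hilbert space distance, and $r=2m$ is the only $r\in[1,\infty)$ for which $D^{1/(2m)}$ embeds isometrically in an $L^r$ space.
\end{theorem}

\begin{proof}
Let $j=\lfloor n/2\rfloor$. For $y\in\mathbb R^j$ and small $\varepsilon$ put
\[
Q_\varepsilon(y)=\tfrac1n(1+\varepsilon y_1,1-\varepsilon y_1,\dots,1+\varepsilon y_j,1-\varepsilon y_j),
\]
with a further coordinate $1/n$ if $n$ is odd. Since $k(p,q)=(p+q)v^{2m}(1+O(v^2))$, there is $C>0$ with
\begin{equation}\label{tangent}
\lim_{\varepsilon\to0}\varepsilon^{-2m}D(Q_\varepsilon(y)\|Q_\varepsilon(y'))=C\|y-y'\|_{2m}^{2m}.
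\end{equation}

\noindent\textbf{(i) For (a):} If $D^\alpha$ is a metric, then $\|y-y'\|_{2m}^{2m\alpha}$ satisfies the triangle inequality, so $2m\alpha\leqslant1$. The converse follows from Theorem \ref{main}, because a power of a metric with exponent in $(0,1]$ is a metric.

\smallskip
\noindent\textbf{(ii) For (b):} Koldobsky \cite{kol} proved that $\exp(-\|y\|_s^\beta)$ is not positive definite on $\mathbb R^3$ for any $s>2$ and $\beta>0$. By (\ref{tangent}) and Lemma \ref{tools}(a), no positive power of $D$ is negative definite. By Lemma \ref{tools}(b), this excludes Hilbert space and all $r\leqslant2$.

Suppose that $D^{1/(2m)}$ embeds in $L^r$ with $r>2$. By (\ref{tangent}) and Lemma \ref{tools}(c), the plane with the norm $\|\cdot\|_{2m}$ embeds isometrically in an $L^r$ space. This space is strictly convex, so the embedding is affine. Hence there are unit vectors $\xi,\eta\in L^r$ with
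\[
\|\xi+t\eta\|_r^r=(1+t^{2m})^{r/(2m)},\qquad t\in\mathbb R .
\]
Differentiating twice at $t=0$ gives $\int|\xi|^{r-2}\eta^2=0$, so $\xi$ and $\eta$ have disjoint supports. Taking $t=1$ gives $2=2^{r/(2m)}$, that is, $r=2m$.
\end{proof}

\section{Metrics among Linear Combinations}

Let $m\geqslant2$. The linear combinations of $h,I,\Delta_1,\dots,\Delta_{m-1}$ whose series begins with $\Delta_m$ are exactly the measures
\[
M_{m,\theta}=(1-\theta)I_m+\theta G_m,\qquad\theta\in\mathbb R .
\]
The generator is convex for $\theta\geqslant0$, by (\ref{GI}). It is not convex for $\theta<0$, because $R_{I_m}$ tends to $0$ and $R_{G_m}$ tends to a positive limit as $u\to\infty$. The next theorem gives the exact range of the triangle inequality. It also shows that, within this family, being an $L^{2m}$-power is a strictly stronger property.

\begin{theorem}\label{thr}
Let $m\geqslant2$, $n\geqslant2$ and $\theta\geqslant0$.

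(a) $M_{m,\theta}^{1/(2m)}$ is a metric on $\Gamma_n$ if and only if
\[
\theta\leqslant\theta_m:=\frac{4m^2+m+1}{6m}.
\]

(b) There is a number $\theta_m^*$, independent of $n$, with $1\leqslant\theta_m^*<\theta_m$, such that $M_{m,\theta}$ is an $L^{2m}$-power on $\Gamma_n$ if and only if $\theta\leqslant\theta_m^*$.
\end{theorem}

\begin{proof}
For $0\leqslant\theta\leqslant1$ the measure is an $L^{2m}$-power by Theorem \ref{main}, and its $2m$-th root is a metric. So let $\theta\geqslant1$, and let $f$, $k$, $R$ belong to $M_{m,\theta}$. By (\ref{RI}) and (\ref{RG}),
\[
a_mR'(u)=(2m-2)\frac{v^{2m-3}}{c}(1+\kappa v^2),\qquad\kappa=\frac{(2m-1)(\theta-1)}{2m-2}\geqslant0 .
\]
We compare $f$ with $f_0(x)=(x^{1/(2m)}-1)^{2m}$. With $s=u/(2m)$, the functions attached to $f_0$ are
\[
\phi_0=4^m\sinh^{2m}s,\qquad R_0=4^m\,\frac{2m-1}{2m}\sinh^{2m-2}s .
\]
Hence $R'/R_0'=Cg$ with a constant $C>0$ and
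\[
g(u)=\Big(\frac{\tanh u}{2m\sinh s}\Big)^{2m-3}\frac{1+\kappa v^2}{\cosh u\cosh s}=1+(\kappa-\kappa_m)u^2+O(u^4),
\]
where
\begin{equation}\label{kappa}
\kappa_m=(2m-3)\Big(\frac13+\frac1{24m^2}\Big)+\frac12+\frac1{8m^2}=\frac{(2m-1)(4m-1)}{12m}.
\end{equation}
Note that $\kappa-\kappa_m$ has the sign of $\theta-\theta_m$. Define the even function $\omega=\phi/(C\phi_0)$, so that
\begin{equation}\label{factor}
k(p,q)=C\big(p^{1/(2m)}-q^{1/(2m)}\big)^{2m}\omega(u).
\end{equation}
Integrating $R'-CR_0'=CR_0'(g-1)$ from $0$ and applying (\ref{green}), we get
\begin{equation}\label{omega}
\omega(u)=1+C'(\kappa-\kappa_m)u^2+O(u^4),\qquad C'>0 .
\end{equation}

\medskip
\noindent\textbf{(i) For $\theta>\theta_m$:} By (\ref{omega}), $\omega(2u)>\omega(u)$ for small $u>0$. By (\ref{factor}), $k^{1/(2m)}$ then violates the triangle inequality at the points $1$, $e^{2u}$, $e^{4u}$. Lemma \ref{scalar}(b) shows that $M_{m,\theta}^{1/(2m)}$ is not a metric.

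\medskip
\noindent\textbf{(ii) For $1\leqslant\theta\leqslant\theta_m$:} For $u>0$,
\[
-\frac{g'}{g}=(2m-3)\Big(\frac{\coth s}{2m}-\frac1{c\sinh u}\Big)+v+\frac{\tanh s}{2m}-\frac{2\kappa}{1+\kappa v^2}\cdot\frac v{c^2}.
\]
Power series give $c\sinh u-u\geqslant\frac23u^3$ and $s\cosh s-\sinh s\geqslant\frac13s^3$. Together with $u\geqslant v$ and $\sinh s\leqslant s\cosh s$, these yield
\begin{align*}
\frac1u-\frac1{c\sinh u}&\geqslant\frac{2u^2}{3c\sinh u}\geqslant\frac23\cdot\frac v{c^2},\\
\frac{\coth s}{2m}-\frac1u&\geqslant\frac{s^2}{6m\sinh s}\geqslant\frac{s}{6m\cosh s}\geqslant\frac1{12m^2}\cdot\frac v{c^2}.
\end{align*}
Also $v>v/c^2$, and $\tanh s\geqslant v/(2m)$ by concavity. Adding these bounds and using (\ref{kappa}), we obtain
\[
-\frac{g'}{g}>2(\kappa_m-\kappa)\frac v{c^2}\geqslant0 .
\]
So $R'/R_0'$ is strictly decreasing on $(0,\infty)$.

The monotone form of l'H\^opital's rule \cite{avv} says that if $A$ and $B$ vanish at the left end of an interval, $B'>0$ and $A'/B'$ is strictly decreasing, then $A/B$ is strictly decreasing. One application shows that $R/R_0=f''/f_0''$ is strictly decreasing for $x>1$. Two more show the same for $f/f_0$. Lemma \ref{scalar}(c) now completes the proof of (a). We have also shown that $\omega(u)<1$ for $u\neq0$.

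\medskip
\noindent\textbf{(iii) For $\theta=\theta_m$:} Suppose that $M_{m,\theta_m}$ is an $L^{2m}$-power. By Lemma \ref{scalar}(a) and (\ref{factor}), there are $Z_\tau\in L^{2m}$, $1\leqslant\tau\leqslant2$, with
\[
\|Z_\tau-Z_{\tau'}\|_{2m}^{2m}=(\tau-\tau')^{2m}\,\omega\big(m\ln(\tau/\tau')\big).
\]
In particular $\|Z_2-Z_1\|_{2m}<1$. For a large integer $N$ put
\[
y_j=N\big(Z_{1+j/N}-Z_{1+(j-1)/N}\big),\qquad1\leqslant j\leqslant N .
\]
Since now $\omega(u)=1+O(u^4)$, we have, uniformly in $j$,
\begin{equation}\label{flat}
\|y_j\|_{2m}^{2m}=1+O(N^{-4}),\qquad\Big\|\frac{y_j+y_{j+1}}2\Big\|_{2m}^{2m}=1+O(N^{-4}).
\end{equation}
Let $\psi(\xi)=\xi|\xi|^{m-1}$ be the Mazur map. For real $\xi,\eta$, each of
\[
(\psi(\xi)-\psi(\eta))^2\qquad\text{and}\qquad\frac{\xi^{2m}+\eta^{2m}}2-\Big(\frac{\xi+\eta}2\Big)^{2m}
\]
lies between two positive multiples, depending only on $m$, of $(\xi-\eta)^2(|\xi|+|\eta|)^{2m-2}$. For the first, integrate $\psi'$. For the second, expand in powers of $\xi+\eta$ and $\xi-\eta$.

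Hence (\ref{flat}) gives $\|\psi(y_{j+1})-\psi(y_j)\|_2=O(N^{-2})$, and so
\[
\|\psi(y_j)-\psi(y_1)\|_2=O(N^{-1}).
\]
Since $|\xi-\eta|\leqslant|\xi|+|\eta|$, the first comparison also gives $\|y_j-y_1\|_{2m}^{2m}=O(N^{-2})$, uniformly in $j$. But $Z_2-Z_1$ is the average of the $y_j$. Letting $N\to\infty$, we get $\|Z_2-Z_1\|_{2m}=1$, a contradiction.

\smallskip
By Lemmas \ref{tools}(c) and \ref{scalar}(a), the $\theta\geqslant0$ for which $M_{m,\theta}$ is an $L^{2m}$-power form a closed interval that does not depend on $n$. It contains $[0,1]$ and omits $\theta_m$. This proves (b).
\end{proof}

\subsection{Combinations of the Eight Measures}

Each member of (\ref{chain}), taken with its numerical factor, has $f''(1)=\frac14$. So a linear combination of them has no quadratic term at $P=Q$ exactly when its coefficients sum to zero.

\begin{theorem}\label{class}
Let $n\geqslant2$, and let $D\geqslant0$ be a nonzero real linear combination of the eight members of (\ref{chain}).

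(a) If some positive power of $D$ is a metric on $\Gamma_n$, then $D$ is a linear combination of $\Delta$, $I$ and $h$.

(b) Suppose that the coefficients sum to zero and the generator is convex. Then some positive power of $D$ is a metric if and only if
\[
D=\lambda D_{I\Delta}+\mu S\qquad\text{with }\lambda,\mu\geqslant0 .
\]
In that case $D^{1/6}$ is a metric, and $D^{1/4}$ is a metric if and only if $12\mu\leqslant19\lambda$. If $\mu\leqslant\lambda$, then $D^{1/4}$ embeds isometrically in $L^4$.
\end{theorem}

\begin{proof}
\textbf{(i) For (a):} We eliminate $J$ by the identity $J=4(I+T)$. As $x\to0$, the generators of $\Delta$, $I$ and $h$ stay bounded, while
\[
f_T\sim\tfrac14\ln\tfrac1x,\qquad f_{K_0}\sim x^{-1/2},\qquad f_\Psi\sim x^{-1},\qquad f_F\sim\tfrac12x^{-3/2}.
\]
These orders of growth are distinct. By Lemma \ref{scalar}(b), the coefficients of $T$, $K_0$, $\Psi$ and $F$ vanish.

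\smallskip
\noindent\textbf{(ii) For (b):} If a power of $D$ is a metric, then (a) and $f''(1)=0$ give $D=\lambda D_{I\Delta}+\mu S$ with real $\lambda,\mu$. Put $\zeta=1/c\in(0,1]$. The functions $R$ of $\frac14\Delta$, $I$ and $h$ are $\zeta^3$, $\zeta$ and $1$. Therefore
\[
R_D=\lambda\zeta(1-\zeta^2)+\mu(1-\zeta)^2(2+\zeta).
\]
Letting $\zeta\to1$ and $\zeta\to0$, we see that convexity forces $\lambda,\mu\geqslant0$.

Conversely, let $\lambda,\mu\geqslant0$, not both zero. Both $D_{I\Delta}^{1/6}$ and $S^{1/6}$ are metrics by Theorem \ref{opt}(a). By Minkowski's inequality, so is $D^{1/6}$. If $\lambda=0$, then $D^{1/4}$ is not a metric, again by Theorem \ref{opt}(a). If $\lambda>0$, then (\ref{first}) gives $D=\frac\lambda{24}M_{2,\mu/\lambda}$, and Theorem \ref{thr} applies with $\theta_2=19/12$.
\end{proof}

\begin{remark}
Of the 28 differences of (\ref{chain}), exactly three have a metric power, namely those in (\ref{chain2}), and for each the largest exponent is $\frac14$. Of the measures $B_1,\dots,B_6$ and their fifteen differences in \cite{tan10}, only $B_2=4D_{h\Delta}$ has a metric power, since each of the others involves $K_0$, $\Psi$ or $F$. The assertion in \cite{ct} that $\sqrt J$, $\sqrt T$ and $\sqrt\Psi$ are metrics is ruled out by Lemma \ref{scalar}(b).
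\end{remark}

\begin{remark}
We have not determined the number $\theta_m^*$ in Theorem \ref{thr}(b). For $m=2$ the theorem gives $1\leqslant\theta_2^*<19/12$.
\end{remark}

\end{document}
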